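# Width Laws of Input and State Interval Observers for Lipschitz Systems with Rank-Deficient Feedthrough and Arbitrary Known Additive Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the best achievable state width of a simultaneous input and state interval observer can depend on the noise level. The systems are globally Lipschitz and discrete-time, with unbounded unknown inputs and possibly rank-deficient feedthrough. Observers may use unlimited memory and any fixed lag, and widths are worst-case over an arbitrary known additive input. For square systems (as many outputs as unknown inputs), we prove that the optimal width is subadditive in the noise level. Bounded widths at one nondegenerate noise level then force, at every level, a bound made of a geometric transient and an affine noise term, with a sharp relation between rate and gain. For square systems and zero lag, we obtain a necessary and sufficient one-step condition for a stable observer to exist. We also characterize all possible width functions. With fewer outputs than unknown inputs the width is infinite, and with one extra output both subadditivity and forgetting of the initial interval can fail.

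## I. Introduction

*Motivation.* Khajenejad and Yong [1] posed the problem of enclosing the states and unbounded unknown inputs of a Lipschitz system with rank-deficient feedthrough in intervals of uniformly bounded width. Their analysis leads to bounds of the form

$$
\delta_k\le \mathcal L^k\delta_0+\|\Delta z\|\,\frac{1-\mathcal L^k}{1-\mathcal L},\tag{1}
$$

where $\Delta z$ is linear in the noise widths. They leave necessary conditions for stability to future work.

For $\mathcal L<1$, (1) promises much more than boundedness. Every noise level is tolerated, the width grows at most linearly with the noise, and the initial interval is forgotten geometrically. One might hope to cover more systems by giving up some of these properties. We show that, when the known additive input is arbitrary, this is possible only if there are more outputs than unknown inputs.

*Literature review.* The designs for full-rank feedthrough in [2] and for general feedthrough in [3] give sufficient conditions for stability. The latter assumes a rank condition on the linear part of the feedthrough-free output, and a bounded state space if that output is nonlinear.

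For linear systems, existence is governed by invertibility and strong detectability [4]–[6], and a square left-invertible system is right-invertible. A rank theory for analytic nonlinear systems, valid at generic points, is given in [7].

For nonlinear systems, estimators with decaying error bounds are tied to incremental input/output-to-state stability [8], [9]. The closest converse result we know is that of Guo, Moreno and Streif [10]. They show that a robust unknown input state estimator exists exactly when the system is strongly nonlinearly detectable. Their systems are more general than ours, but both sides of their equivalence contain a decay estimate. We assume only boundedness at one noise level and derive the decay.

Several of our ingredients have earlier sources.

- Optimal errors are measured by indistinguishable pairs, as in set-membership estimation [11].
- The homotopy in Lemma 3 is the one used to deduce invariance of domain from Borsuk's theorem [12].
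- Passing to periodic sequences is a standard way to show that injective cellular automata are surjective [13]. Our lifting result resembles Putnam's theorem on resolving maps of Smale spaces [14].
- For linear systems, deriving exponential estimates from bounded responses goes back to Perron [15].
- The norm in Theorem 4 combines the invariant-norm idea of Rota and Strang [16] with rounding of Shapley–Folkman type [17].

*Contributions.* Let $l$ and $p$ be the numbers of outputs and unknown inputs, and let $W(\varepsilon)$ be the optimal state width at noise level $\varepsilon$. For globally Lipschitz systems with an arbitrary known additive input and a fixed lag, we prove the following.

1. If $l=p$, then $W(\alpha+\beta)\le W(\alpha)+W(\beta)$. If $l<p$, then $W\equiv\infty$ (Theorem 1).
2. Apart from left-continuity and a positive minimum slope, there are no other restrictions on $W$ (Theorem 2). For $l>p$, it can grow arbitrarily fast or become infinite at a threshold.
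3. If $l=p$ and $W$ is finite somewhere, then a bound of the form (1) holds up to multiplicative and additive constants. Its rate is $1-1/\gamma$ for any $\gamma>1$ above the asymptotic noise gain (Theorem 3). This relation is sharp, and the result fails for $l=p+1$.
4. If $l=p$ and the lag is zero, a stable observer for nondegenerate noise exists exactly when a nonlinear rank condition and a contraction condition in some norm hold up to additive constants (Theorem 4).

No differentiability, relative degree or normal form is assumed.

## II. Preliminaries

*Notation.* We write $|\cdot|$ for the maximum norm of a vector or finite sequence, and for the induced matrix norm. An interval is a closed axis-parallel box, and its width is its longest side. This differs from the Euclidean width of [1] by at most a factor $\sqrt n$ in $\mathbb R^n$. The pseudoinverse of $M$ is $M^\dagger$. For time indices, $[a,T]=\{a,\dots,T\}$.

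**Definition 1 (Admissible Functions).** A function $V:(0,\infty)\to(0,\infty]$ is *admissible with slope* $c>0$ if it is left-continuous and $V(\varepsilon)-c\varepsilon$ is nondecreasing. In that case $V(\varepsilon)\ge c\varepsilon$. It is *subadditive* if $V(\alpha+\beta)\le V(\alpha)+V(\beta)$ for all $\alpha,\beta>0$. The function $V\equiv\infty$ has both properties.

**Lemma 1.** Let $V$ be admissible with slope $c$, and put $\psi_V(x)=\inf\{t>0:V(t)>x\}$. Then $\psi_V$ is nondecreasing, is $(1/c)$-Lipschitz, and vanishes for $x\le0$. For every $\varepsilon>0$,

$$
\psi_V(x)<\varepsilon\iff x<V(\varepsilon).\tag{2}
$$

*Proof.* Monotonicity is clear. The bound $V(t)\ge ct$ shows that $\psi_V$ is finite and vanishes for $x\le0$. If $V(t)>x$ and $s\ge0$, then $V(t+s/c)>x+s$, which gives the Lipschitz bound. Finally, $\psi_V(x)<\varepsilon$ means that $V(t)>x$ for some $t<\varepsilon$. By left-continuity, this is equivalent to $V(\varepsilon)>x$. ∎

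The next statement combines Borsuk's odd mapping theorem with homotopy invariance of the Brouwer degree on varying domains.

**Proposition 1** ([12]). Let $\Omega\subset[0,1]\times\mathbb R^N$ be bounded and relatively open, with slices $\Omega_t$. Let $\Psi:[0,1]\times\mathbb R^N\to\mathbb R^N$ be continuous, with no zero on the relative boundary of $\Omega$. If $0\in\Omega_1=-\Omega_1$ and $\Psi(1,\cdot)$ is odd, then $\Psi(0,\cdot)$ has a zero in $\Omega_0$.

## III. Problem Formulation

***System Assumptions.*** We study

$$
\begin{aligned}
x_{k+1}&=f(x_k)+u_k+Gd_k+w_k,\\
y_k&=g(x_k)+Hd_k+v_k,
\end{aligned}\tag{3}
$$

with $x_k\in\mathbb R^n$, $n\ge1$, $d_k\in\mathbb R^p$ and $y_k\in\mathbb R^l$. The initial state and the noises $w_k,v_k$ lie in known bounded intervals $\mathcal I^0,\mathcal I^w,\mathcal I^v$. We call this triple a *setting*. It is *nondegenerate* if $\mathcal I^w$ and $\mathcal I^v$ have nonempty interiors. The following assumptions hold throughout.

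**Assumption 1.** The maps $f$ and $g$ are globally $L$-Lipschitz, with $L\ge1$. The matrix $[G^\top\ H^\top]^\top$ has full column rank. We denote its pseudoinverse by $J$.

**Assumption 2.** The known input $u_k\in\mathbb R^n$ is arbitrary.

This is the model of [1] with $B=I$, after subtracting the known term $Du_k$ from the output. Equivalently, the process noise interval has a known, arbitrarily time-varying center. The stability conditions and width bounds in [1] do not involve $B$ or $u_k$, so this case is within their scope. Example 3 shows that Assumption 2 cannot be dropped.

***Unknown Input Signal Assumptions.*** Every sequence $d_k\in\mathbb R^p$ is allowed.

**Definition 2 (Observer and Stability).** Fix a setting and an integer $\tau\ge0$. An *observer with lag $\tau$* is any rule that maps the data $u_0,\dots,u_{k+\tau-1},y_0,\dots,y_{k+\tau}$ to intervals containing all compatible values of $x_k$ and, for $k\ge1$, of $d_{k-1}$. It is *stable* if the widths are bounded uniformly over $k$ and over all trajectories.

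**Remark 1.** Lag zero corresponds to a one-step input delay, and it is the earliest possible timing when $\operatorname{rk}H<p$. Indeed, adding a nonzero $e\in\ker H$ to $d_{k-1}$ leaves $y_0,\dots,y_{k-1}$ unchanged and moves $x_k$ by $Ge\ne0$, which can be arbitrarily large. The state recursion in [1] uses only these outputs, so it cannot return finite correct intervals when $H$ is rank-deficient. We allow $y_k$, as [3] does, and we use no theorem of [1].

From now on the lag $\tau$ is fixed.

**Definition 3 (Optimal Widths).** Let $E_k(\delta,\varepsilon)$ be the supremum of the width of the smallest interval containing all compatible values of $x_k$. The supremum is over all data and all settings in which $\mathcal I^0$ has width less than $\delta$ and $\mathcal I^w,\mathcal I^v$ have widths less than $\varepsilon$. The *width law* of the system is

$$
W(\varepsilon)=\sup_{k\ge0}E_k(\varepsilon,\varepsilon).
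$$

No observer has smaller worst-case state widths, and the observer that returns these smallest intervals attains them.

**Problem 1.** Determine which functions are width laws, and which bounds follow from the existence of a stable observer in a single nondegenerate setting.

## IV. Width Laws and Observer Stability

### A. Indistinguishable Paths

A *path* on $[a,T]$ is any sequence $z=(x_j,d_j)_{j=a}^T$. Define

$$
\Phi(z)_j=\big(x_j-f(x_{j-1})-Gd_{j-1},\ g(x_j)+Hd_j\big),
$$

where for $j=a$ the first component is just $x_a$. The *mismatch* of a pair of paths is

$$
m(z,z')=\Phi(z')-\Phi(z),\qquad m_j=(\omega_j,\nu_j)\in\mathbb R^n\times\mathbb R^l .
$$

Two properties are immediate.

- **(P1)** $m(z,z')=m(z,z'')+m(z'',z')$.
- **(P2)** Prepending the same entries to both paths prepends zeros to the mismatch and leaves its other entries unchanged.

**Lemma 2.**

(i) $W(\varepsilon)$ is the supremum of $|x'_k-x_k|$ over all pairs on any $[a,T]$ with $|m|<\varepsilon$, and all $k\in[a,T-\tau]$.

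(ii) For every pair and every $j\in[a,T-1]$,

$$
|d'_j-d_j|\le|J|\big(|x'_{j+1}-x_{j+1}|+L|x'_j-x_j|+\max\{|\omega_{j+1}|,|\nu_j|\}\big).
$$

(iii) $W$ is admissible with slope $1/L$.

(iv) A stable observer exists in some nondegenerate setting if and only if $W$ is finite somewhere.

*Proof.* Two trajectories with the same data have mismatch $(x'_0-x_0,\,v_0-v'_0)$ at time $0$ and $(w'_{j-1}-w_{j-1},\,v_j-v'_j)$ at times $j\ge1$. The width of the smallest interval containing a set is the diameter of that set. Hence $W(\varepsilon)$ is at most the supremum in (i).

Conversely, take any pair, and any setting whose noise intervals contain cubes of side $|m|$, with centers $w^c,v^c$. Prepend a common entry whose state lies in $\mathcal I^0$, and shift time to start at $0$. Choose the data so that $(u_{j-1}+w^c,\,y_j-v^c)$ is the midpoint of $\Phi(z)_j$ and $\Phi(z')_j$, using only the second component for $j=0$. Both paths are then trajectories with these data. This proves (i). It also shows that $W(\varepsilon_0)<\infty$ if a stable observer exists in a setting whose noise intervals have all sides at least $\varepsilon_0$.

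For (ii), the definition of $m$ expresses $G(d'_j-d_j)$ and $H(d'_j-d_j)$ in terms of the states, $\omega_{j+1}$ and $\nu_j$. Apply $J$ to these two expressions. In particular, bounded state widths give bounded input widths, which completes (iv).

For (iii), left-continuity follows from the strict inequality in (i). Moving one coordinate of $x'_k$ by $t$ in a suitable direction increases $|x'_k-x_k|$ by $t$ and changes $m$ by at most $Lt$. Hence $W(\varepsilon+Lt)\ge W(\varepsilon)+t$. ∎

### B. Lifting of Mismatches

To prove subadditivity, we will insert between two paths a third one that realizes a prescribed part of their mismatch. If $H$ is invertible, such a path is found by forward recursion. If $H$ is singular, this recursion is unavailable. Invariance of domain does not apply to $\Phi$ either, because $\Phi$ has unbounded fibers. We therefore close the paths periodically and work on one connected component of the set of nearly indistinguishable pairs.

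**Lemma 3 (Small Mismatches).** Let $l=p$ and $W(\varepsilon)<\infty$. Let $z$ be a path on $[a,T]$, and let $\eta$ be a sequence in $\mathbb R^{n+l}$ on $[a,T]$ with $|\eta|<\varepsilon$. Then there are a backward extension $\hat z$ of $z$ and a path $z^+$ such that $|m(\hat z,z^+)|<\varepsilon$ and $m(\hat z,z^+)=\eta$ on $[a,T]$.

*Proof.* Take $a=0$, and identify paths on $[0,T]$ with $\mathbb R^N$, where $N=(n+p)(T+1)$. Define $F$ like $\Phi$, except that its first component at time $0$ is $x_0-f(x_T)-Gd_T$. Since $l=p$, the map $F$ sends $\mathbb R^N$ to $\mathbb R^N$. Put

$$
\mathcal U=\{(\zeta,\zeta'):|F(\zeta')-F(\zeta)|<\varepsilon\}.
$$

Let $\mathcal C$ be the connected component of this open set that contains the diagonal. Then $\mathcal C$ is open, path-connected and invariant under exchanging $\zeta$ and $\zeta'$. Its boundary does not meet $\mathcal U$.

**Step 1: pairs in $\mathcal C$ can be reached with mismatch below $\varepsilon$.** Let $(\zeta,\zeta')\in\mathcal C$. Choose a curve $(\zeta^s,\zeta'^s)$, $0\le s\le1$, in $\mathcal C$ from the diagonal to this pair. By compactness,

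$$
\varepsilon'=\max_s|F(\zeta'^s)-F(\zeta^s)|<\varepsilon .
$$

Let $\xi(s)$ be the state of $\zeta'^s$ at time $0$ minus that of $\zeta^s$. Choose $0=s_0<\dots<s_M=1$ with $|\xi(s_i)-\xi(s_{i-1})|<\varepsilon-\varepsilon'$. Concatenate in time the blocks $(\zeta^{s_i},\zeta'^{s_i})$ for $i=0,\dots,M$, followed by any number of further copies of $(\zeta,\zeta')$.

The mismatch of this long pair vanishes on block $0$. On block $i\ge1$, it equals $F(\zeta'^{s_i})-F(\zeta^{s_i})$, except for the first component at the first time of the block. That component equals the corresponding component of $F(\zeta'^{s_{i-1}})-F(\zeta^{s_{i-1}})$, plus $\xi(s_i)-\xi(s_{i-1})$. On each further copy, the mismatch is exactly $F(\zeta')-F(\zeta)$. Thus the long pair has $|m|<\varepsilon$.

**Step 2: $\mathcal C$ stays near the diagonal.** Use $\tau+1$ further copies in Step 1 and apply Lemma 2(i) and (ii) to block $M$. This bounds $|\zeta'-\zeta|$ by a constant that depends only on $W(\varepsilon)$, $\varepsilon$, $L$ and $J$.

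**Step 3: degree.** Define

$$
\begin{aligned}
\Omega&=\{(t,h)\in[0,1]\times\mathbb R^N:(z-th,\,z+h)\in\mathcal C\},\\
\Psi(t,h)&=F(z+h)-F(z-th)-(1-t)\eta .
\end{aligned}
$$

The set $\Omega$ is relatively open, and it is bounded by Step 2. At a relative boundary point, the pair $(z-th,z+h)$ lies on the boundary of $\mathcal C$, hence outside $\mathcal U$. There $|\Psi|\ge\varepsilon-|\eta|>0$. Also, $0\in\Omega_1=-\Omega_1$ and $\Psi(1,\cdot)$ is odd.

Proposition 1 gives $h$ with $(z,z+h)\in\mathcal C$ and $F(z+h)-F(z)=\eta$. Apply Step 1 to this pair with one further copy, and place that copy on $[0,T]$. ∎

**Lemma 4 (Lifting and Splitting).** Let $l=p$, let $W$ be finite somewhere, and let $\sigma>0$.

(i) For every path $z$ and every sequence $\eta$ on $[a,T]$, there are a backward extension $\hat z$ of $z$ and a path $z^+$ such that $m(\hat z,z^+)$ equals $\eta$ on $[a,T]$ and has norm less than $\sigma$ before $a$.

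(ii) Suppose $m(z,z')=\eta+\eta'$ on $[a,T]$. After suitable common entries are prepended to $z$ and $z'$, there is a path $z''$ with

$$
m(z,z'')=\eta,\qquad m(z'',z')=\eta'\qquad\text{on }[a,T],
$$

and both mismatches have norm less than $\sigma$ before $a$.

*Proof.* Decrease $\sigma$ so that $W(\sigma)<\infty$, and choose an integer $M$ with $|\eta|/M<\sigma$. We prove (i) for $i\eta/M$ by induction on $i$. For $i=0$, take $\hat z=z^+=z$.

Suppose $(\hat z,z^+)$ works for $i\eta/M$, and let $\rho$ be the part of its mismatch before $a$. Apply Lemma 3, at level $\sigma$, to the whole path $z^+$, with target $-\rho$ before $a$ and $\eta/M$ on $[a,T]$. This extends $z^+$ backward and produces a path $z^{++}$. Prepend the same new entries to $\hat z$.

By (P1) and (P2), $m(\hat z,z^{++})$ equals $(i+1)\eta/M$ on $[a,T]$. It vanishes on the old prefix and has norm less than $\sigma$ on the new one. This proves (i).

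For (ii), apply (i) to $z$ and $\eta$, prepend the same entries to $z'$, and use (P1) and (P2). ∎

### C. Characterization of Width Laws

**Theorem 1 (Subadditivity).** Suppose Assumptions 1 and 2 hold.

(i) If $l=p$, then $W$ is subadditive. If in addition $W$ is finite somewhere, then it is finite everywhere, and

$$
\gamma_\infty:=\lim_{\varepsilon\to\infty}\frac{W(\varepsilon)}{\varepsilon}=\inf_{\varepsilon>0}\frac{W(\varepsilon)}{\varepsilon}\in[1/L,\infty).
$$

In that case, every finite record of known inputs and outputs is produced by a noise-free trajectory from some initial state.

(ii) If $l<p$, then $W\equiv\infty$.

*Proof.* (i) Suppose $W(\alpha)$ and $W(\beta)$ are finite, since otherwise the inequality is trivial. Take a pair with $|m|<\alpha+\beta$ and a time $k\in[a,T-\tau]$. Apply Lemma 4(ii) with

$$
\eta=\frac{\alpha}{\alpha+\beta}\,m,\qquad \eta'=\frac{\beta}{\alpha+\beta}\,m,\qquad \sigma=\min\{\alpha,\beta\}.
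$$

The two resulting pairs have mismatch norms below $\alpha$ and $\beta$, respectively. Therefore

$$
|x'_k-x_k|\le|x''_k-x_k|+|x'_k-x''_k|\le W(\alpha)+W(\beta),
$$

and $W$ is subadditive by Lemma 2(i). It follows that $W(\varepsilon)\le\lceil\varepsilon/\varepsilon_0\rceil W(\varepsilon_0)$ for all $\varepsilon,\varepsilon_0>0$. This gives finiteness and the limit, and Lemma 2(iii) gives $\gamma_\infty\ge1/L$.

Given a record on $[0,T]$, choose any path $z$ and apply Lemma 4(i) with $\eta_j=(u_{j-1},y_j)-\Phi(z)_j$, where $u_{-1}=0$. The restriction of $z^+$ to $[0,T]$ is the required trajectory.

(ii) Append $p-l$ zero components to $g$ and $p-l$ zero rows to $H$. By Lemma 2(i), this does not change $W$. The new system is square, but no noise-free trajectory produces a nonzero value in the added outputs. By (i), $W$ is nowhere finite. ∎

When $l=p$ and $W$ is finite, the same triangle inequality shows that the optimal input width is also subadditive.

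The next result shows that Lemma 2(iii) and Theorem 1 list every restriction on $W$.

**Theorem 2 (All Width Laws).** Fix $\tau\ge0$, $p,l\ge1$ and $0\le p_H\le\min\{p-1,l\}$. Consider all systems satisfying Assumptions 1 and 2 with these $p,l$, with $\operatorname{rk}H=p_H$, and with any $n$. Their width laws are exactly:

(i) the function $W\equiv\infty$, if $l<p$;

(ii) the admissible subadditive functions, if $l=p$;

(iii) all admissible functions, if $l>p$.

*Proof.* Only the realizations in (ii) and (iii) remain. First take $n=p=1$, $f=0$, $G=1$ and $H=0$. The input can place the state anywhere at a single time without affecting the state at other times. Hence Lemma 2(i) gives, for every lag,

$$
W(\varepsilon)=\sup\{|x'-x|:|g(x')-g(x)|<\varepsilon\}.\tag{4}
$$

**One output.** Let $V$ be subadditive and admissible with slope $c$. Put $g(x)=x/c$ for $x<0$ and $g(x)=\psi_V(x)$ for $x\ge0$. Taking $x=0$ in (4) and using (2) gives $W\ge V$.

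For the reverse inequality, we may assume that $V$ is finite. Let $x<x'$ and $g(x')-g(x)<\varepsilon$. There are three cases.

- If $x'<0$, then $x'-x<c\varepsilon\le V(\varepsilon)$.
- If $x<0\le x'$, then $x'<V(\varepsilon-|x|/c)\le V(\varepsilon)-|x|$.
- If $x\ge0$, put $t=\psi_V(x)$. For $t=0$, (2) gives $x'<V(\varepsilon)$. For $t>0$, it gives $x\ge V(t)$ and $x'<V(t+\varepsilon)\le x+V(\varepsilon)$.

Thus $W=V$.

**Two outputs.** Let $V$ be admissible with slope $2c$. Then $V_1(\varepsilon)=(V(\varepsilon)-c\varepsilon)/2$ is admissible. Put

$$
g(x)=\big(|x|/c,\ \psi_{V_1}(x)\big).
$$

Points of the same sign contribute at most $c\varepsilon$ to (4). For $x\le0\le x'$, the constraints in (4) are $x'<V_1(\varepsilon)$ and $\big||x|-x'\big|<c\varepsilon$. Hence $W(\varepsilon)=2V_1(\varepsilon)+c\varepsilon=V(\varepsilon)$.

**General dimensions.** Add $p_H$ decoupled channels $y=d+v$. Then add $p-1-p_H$ decoupled scalar systems of the above form with $g(x)=x/c$, and as many zero outputs as needed. Each added state contributes width $c\varepsilon\le V(\varepsilon)$, so the width law is unchanged. ∎

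### D. Geometric Forgetting (Observer Stability)

In this subsection, $l=p$ and $W$ is finite. The idea is to exchange part of a large past mismatch for a mismatch at the next time step, while keeping the future of both paths fixed.

Say that a pair on $[a,T]$ has *type $(R,\varepsilon)$ at time* $k\in[a,T]$ if

$$
|m_j|<R\ \text{ for }j\le k,\qquad |m_j|\le\varepsilon\ \text{ for }j>k .
$$

Let $K(S)$ be the supremum of $|x'_{k+1}-x_{k+1}|$ over all pairs of type $(S,0)$ at a time $k\le T-\tau-1$. Clearly $K(S)\le W(S)$.

**Lemma 5 (Exchange).** Let $R,S>0$ and $\varepsilon\ge0$ satisfy $\varepsilon+K(S)<R$. Suppose a pair has type $(R+S,\varepsilon)$ at time $k\le T-\tau-1$. Then some pair with the same entries on $[k+1,T]$ has type $(R,\varepsilon)$ at time $k+1$.

*Proof.* Let the pair be $(z,z')$. Put $\eta'_j=Sm_j/(R+S)$ for $j\le k$ and $\eta'_j=0$ for $j>k$. Apply Lemma 4(ii) with $\eta=m-\eta'$ and $\sigma=\min\{R,S\}$. At time $k$, the pair $(z,z'')$ has type $(R,\varepsilon)$ and the pair $(z'',z')$ has type $(S,0)$. Hence $|x'_{k+1}-x''_{k+1}|\le K(S)$.

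Let $\tilde z$ follow $z''$ up to time $k$ and $z'$ afterwards. Then $m(z,\tilde z)$ agrees with $m(z,z'')$ up to time $k$, and with $m(z,z')$ from time $k+2$ on. At time $k+1$, its second component is that of $m(z,z')$. Its first component is that of $m(z,z'')$, plus $x'_{k+1}-x''_{k+1}$. The norm at time $k+1$ is therefore at most $\varepsilon+K(S)<R$. ∎

**Theorem 3 (Boundedness Forces Geometric Forgetting).** Suppose Assumptions 1 and 2 hold, $l=p$, and a stable observer with lag $\tau$ exists in one nondegenerate setting.

(i) For every $\gamma>\max\{1,\gamma_\infty\}$ there is $b\ge0$ such that, for all $k\ge0$ and $\delta,\varepsilon>0$,

$$
E_k(\delta,\varepsilon)\le\gamma\big(\lambda^k\delta+\varepsilon\big)+b,\qquad \lambda=1-\frac1\gamma .\tag{5}
$$

(ii) If $\gamma>1$ and $W(\varepsilon)\le\gamma\varepsilon$ for all $\varepsilon$, then (5) holds with $b=0$.

(iii) If $W(s)\to0$ as $s\to0$, then for all $\delta>0$ and $\varepsilon'>\varepsilon>0$, we have $E_k(\delta,\varepsilon)\le W(\varepsilon')$ for all sufficiently large $k$.

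*Proof.* By Lemma 2(iv) and Theorem 1, $W$ is finite everywhere.

**Step 1: a bound on $K$.** Lemma 5 with $\varepsilon=0$, followed by Lemma 2(i), gives

$$
K(R+S)\le W(R)\qquad\text{whenever }K(S)<R.\tag{6}
$$

Let $\kappa=\limsup_{S\to\infty}K(S)/S$, which is at most $\gamma_\infty$, and let $\kappa'>\kappa$. For large $S$, (6) applies with $R=\kappa'S$. Dividing by $S$ and letting $S\to\infty$ gives

$$
\kappa(1+\kappa')\le\gamma_\infty\kappa' .
$$

Letting $\kappa'\downarrow\kappa$, we find that $\kappa=0$ or $\kappa\le\gamma_\infty-1$. In case (i), it follows that $\kappa<\gamma-1$. Since $K$ and $W$ are bounded on bounded sets, there are $b_1,b_2\ge0$ with

$$
K(S)\le(\gamma-1)S+b_1,\qquad W(S)\le\gamma S+b_2\qquad(S>0).\tag{7}
$$

In case (ii), use $\kappa=\sup_{S>0}K(S)/S$ instead. Then (6) applies for every $S$ and gives $\kappa(1+\kappa')\le\gamma\kappa'$. Hence $\kappa\le\gamma-1$, and (7) holds with $b_1=b_2=0$.

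**Step 2: iteration.** Take two trajectories on $[0,k+\tau]$ with the same data, in a setting allowed in the definition of $E_k(\delta,\varepsilon)$. Let $\varepsilon_1<\varepsilon$ bound the noise widths, and put

$$
R_j=\lambda^j\delta+\varepsilon+b_1,\qquad S_j=R_j-R_{j+1}=\lambda^j\delta/\gamma .
$$

The pair has type $(R_0,\varepsilon_1)$ at time $0$. By (7),

$$
\varepsilon_1+K(S_j)<\varepsilon+\lambda^{j+1}\delta+b_1=R_{j+1}.
$$

Apply Lemma 5 at times $j=0,\dots,k-1$. The resulting pair has the same states at time $k$, and its mismatch has norm less than $R_k$. Thus

$$
E_k(\delta,\varepsilon)\le W(R_k)\le\gamma R_k+b_2 .
$$

This proves (i) and (ii), with $b=\gamma b_1+b_2$.

For (iii), choose $S>0$ with $W(S)<\varepsilon'-\varepsilon$. For $k\ge\delta/S$, repeat Step 2 with $R_j=\varepsilon'+(k-j)S$. Lemma 5 applies because $\varepsilon_1+K(S)<\varepsilon'\le R_{j+1}$. ∎

By Lemma 2(ii), the optimal width for $d_{k-1}$ is at most $|J|(E_k+LE_{k-1}+\varepsilon)$. It therefore satisfies a bound with the same rate.

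**Corollary 1.** Under the hypotheses of Theorem 3, a stable observer with lag $\tau$ exists in every setting. It needs only a finite window of past intervals and data, and the window length does not depend on the setting.

*Proof.* Choose $N$ with $\gamma\lambda^N\le1/2$. For $k<N$, use all the data. For $k\ge N$, return the smallest intervals compatible with the stored interval for $x_{k-N}$ and with the data on $[k-N,k+\tau]$. Let $\varepsilon$ exceed the noise widths. By (5), the state widths satisfy $\delta_k\le\delta_{k-N}/2+\gamma\varepsilon+b$, so they are bounded. The input widths are bounded by (5) and Lemma 2(ii). ∎

### E. An Exact Condition for Zero Lag

Let $l=p$ and $r=p-\operatorname{rk}H$. The subspace $\mathcal G=G\ker H$ has dimension $r$. Let $P$ be the orthogonal projection onto $\mathcal G^\perp$, and define

$$
g_2=(I-HH^\dagger)g,\qquad \varphi=P(f-GH^\dagger g).
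$$

The map $g_2$ takes values in $(\operatorname{im}H)^\perp$, which also has dimension $r$. Since $PG=PGH^\dagger H$, every pair of paths satisfies

$$
\begin{aligned}
g_2(x'_j)-g_2(x_j)&=(I-HH^\dagger)\nu_j,\\
P(x'_{j+1}-x_{j+1})&=\varphi(x'_j)-\varphi(x_j)+P\omega_{j+1}+PGH^\dagger\nu_j .
\end{aligned}\tag{8}
$$

**Theorem 4 (Existence of Stable Observers).** Suppose Assumptions 1 and 2 hold, $l=p$ and $\tau=0$. A stable observer exists in some nondegenerate setting, or equivalently in every setting, if and only if the following holds. There are a norm $\|\cdot\|$ on $\mathcal G^\perp$ and constants $\lambda\in(0,1)$ and $c>0$ such that, for all $x,x'\in\mathbb R^n$,

$$
|x'-x|\le c\big(|P(x'-x)|+|g_2(x')-g_2(x)|+1\big),\tag{9}
$$

$$
\|\varphi(x')-\varphi(x)\|\le\lambda\|P(x'-x)\|+c\big(|g_2(x')-g_2(x)|+1\big).\tag{10}
$$

*Proof.* Suppose (9) and (10) hold. By (8) and (10), every pair with $|m|<\varepsilon$ satisfies

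$$
\|P(x'_{j+1}-x_{j+1})\|\le\lambda\|P(x'_j-x_j)\|+c'(\varepsilon+1)
$$

for a constant $c'$. Also $|x'_a-x_a|<\varepsilon$. Together with (8) and (9), this gives $W(\varepsilon)<\infty$ for every $\varepsilon$.

Conversely, suppose $W$ is finite. We *complete* a state $x$ to the path entry $(x,-H^\dagger g(x))$. For two completed states, the second component of the mismatch is $g_2(x')-g_2(x)$.

**Condition (9).** Choose $e\in\ker H$ with $Ge=(I-P)(x'-x)$. Consider the paths on $[0,1]$ that start with $(0,0)$ and $(0,e)$ and end with the completions of $x$ and $x'$. Their mismatch is zero at time $0$ and equals $(P(x'-x),\,g_2(x')-g_2(x))$ at time $1$. Now (9) follows from Lemma 2(i) and the bound $W(\varepsilon)\le(\varepsilon+1)W(1)$.

**Surjectivity.** The map $g_2$ sends each coset $x+\mathcal G$ onto $(\operatorname{im}H)^\perp$. This is trivial for $r=0$. Otherwise, for $\eta\in(\operatorname{im}H)^\perp$, apply Proposition 1 to

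$$
(t,h)\mapsto g_2(x+h)-g_2(x-th)-(1-t)\eta,
$$

with $h$ in a large ball of $\mathcal G$. By (9), there is no zero on the boundary.

**Condition (10).** We may assume $q=n-r\ge1$. For $s\in\mathcal G^\perp$, let

$$
\mathcal R(s)=\{\varphi(x')-\varphi(x):P(x'-x)=s,\ g_2(x')=g_2(x)\}.
$$

By surjectivity, we can always insert a point $x''\in x+s_1+\mathcal G$ with $g_2(x'')=g_2(x)$. Hence

$$
\mathcal R(s_1+s_2)\subset\mathcal R(s_1)+\mathcal R(s_2).\tag{11}
$$

Let $\mathcal A$ be the set of vectors $P(x'_T-x_T)$ over all pairs with $T>a$ whose mismatch components have norm less than $1$, except possibly $\nu_T$. This set is symmetric and contains $0$.

Take $s\in\mathcal A$, and any $x,x'$ with $P(x'-x)=s$ and $g_2(x')=g_2(x)$. Such points exist by surjectivity. In a pair that produces $s$, replace the final entries by the completions of $x$ and $x'$. The final state difference changes by an element of $\mathcal G$. We can therefore restore $\omega_T$ by adding an element of $\ker H$ to $d'_{T-1}$, and this does not affect $\nu_{T-1}$. The new pair has $\nu_T=0$ and $|m|<1$. Thus $|x'-x|\le W(1)$, and $\mathcal A$ is bounded.

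Let $\mathcal B=\{e\in\mathcal G^\perp:|e|<1\}$. Extend the new pair by one step with $\omega_{T+1}\in\mathcal B$. By (8),

$$
\mathcal R(s)+\mathcal B\subset\mathcal A\qquad(s\in\mathcal A).\tag{12}
$$

In particular $\mathcal B\subset\mathcal A$, so the gauge of $\operatorname{conv}\mathcal A$ is a norm $\|\cdot\|$. Choose $\theta\in(0,1)$ such that $\|e\|\le\theta$ implies $e\in\mathcal B$. For $s\in\mathcal A$ and nonzero $\rho\in\mathcal R(s)$, (12) gives $\rho+\theta\rho/\|\rho\|\in\mathcal A$. Hence $\|\rho\|\le\lambda:=1-\theta$.

Now let $s\in\mathcal G^\perp$ be arbitrary. By Carathéodory's theorem,

$$
s=\sum_{i=0}^q t_is_i,\qquad s_i\in\mathcal A,\quad t_i\ge0,\quad \sum_{i=0}^q t_i=\|s\|+1 .
$$

Rounding each $t_i$ down to an integer leaves a remainder of norm at most $q+1$. This remainder is a sum of $M=\lceil(q+1)/\theta\rceil$ elements of $\mathcal B$. So $s$ is a sum of at most $\|s\|+1+M$ elements of $\mathcal A$, and (11) gives

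$$
\|\rho\|\le\lambda(\|s\|+1+M)\qquad\text{for all }\rho\in\mathcal R(s).
$$

This is (10) when $g_2(x')=g_2(x)$. In general, choose $x''\in x'+\mathcal G$ with $g_2(x'')=g_2(x)$. Then (9) bounds $|x'-x''|$ by $c(|g_2(x')-g_2(x)|+1)$. Since $\varphi$ is Lipschitz, (10) follows after enlarging $c$. ∎

**Remark 2.** For linear systems, (9) is the usual rank condition that $g_2$ be injective on $G\ker H$, and (10) is stability of the zero dynamics [5], [6]. The additive constants cannot be removed from (5) or from the pair (9)–(10) in general, because Theorem 2 realizes $W(\varepsilon)=1+\varepsilon$.

## V. Illustrative Examples

All three examples have state $(a,s)\in\mathbb R^2$, one unknown input and $H=0$. We omit the additive terms $u,w,v$ from the equations.

**Example 1 (The rate is sharp).** Let $\gamma>1$, $\lambda=1-1/\gamma$ and

$$
a_{k+1}=d_k,\qquad s_{k+1}=\lambda s_k,\qquad y_k=a_k .
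$$

For every lag, $W(\varepsilon)=\gamma\varepsilon$ and $E_k(\delta,\varepsilon)\ge\lambda^k\delta$. Thus the rate in Theorem 3(ii) cannot be decreased, even if larger multiplicative and additive constants are allowed.

**Example 2 (One extra output, linear widths and no forgetting).** Let $Q$ be the odd function that equals $4^j$ on $[4^j,2\cdot4^j]$ for every $j\in\mathbb Z$ and interpolates linearly between consecutive such intervals. It is nondecreasing and $\tfrac32$-Lipschitz. Consider

$$
a_{k+1}=d_k,\qquad s_{k+1}=Q(s_k),\qquad y_k=(a_k,|s_k|).
$$

Given $\varepsilon$, let $\mu$ be the power of $4$ with $\varepsilon\le\mu<4\varepsilon$. We claim that every pair with $|m|<\varepsilon$ satisfies $|s'_k-s_k|\le3\mu$. This holds initially. For the induction step, note that $\big||s'_k|-|s_k|\big|<\varepsilon$.

- If $s_ks'_k\ge0$, then $|s'_k-s_k|<\varepsilon$, so the next difference is at most $\tfrac52\varepsilon\le3\mu$.
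- Otherwise, both absolute values are at most $(3\mu+\varepsilon)/2\le2\mu$, so the next difference is at most $2\mu+\varepsilon\le3\mu$.

Hence $W(\varepsilon)\le12\varepsilon$ for every $\varepsilon$. However, the noise-free trajectories $s_k\equiv4^j$ and $s_k\equiv-4^j$ have identical outputs. Taking the largest $j$ with $2\cdot4^j<\delta$ gives

$$
E_k(\delta,\varepsilon)\ge\delta/4\qquad\text{for all }k,\ \delta,\ \varepsilon\text{ and every lag}.
$$

All three conclusions of Theorem 3 therefore fail with $l=p+1$.

**Example 3 (Assumption 2 is needed).** Fix $u_k\equiv0$ and consider the square system

$$
a_{k+1}=d_k,\qquad s_{k+1}=2\max\{|s_k|-1,0\},\qquad y_k=a_k .
$$

Let the three intervals of the setting be cubes of side $\varepsilon$ centered at zero. For $\varepsilon\le2$, we have $|s_k|\le1$ for all $k$, so a stable observer exists. For $\varepsilon\ge6$, the noise-free trajectories from $s_0=0$ and $s_0=3$ have the same outputs and diverge from each other, so no stable observer exists.

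## VI. Conclusion

For globally Lipschitz systems with an arbitrary known additive input and a fixed lag, we characterized all optimal width laws under rank-deficient feedthrough. In the square case, a bound of the form (1) is necessary up to constants. No observer can give bounded widths in a nondegenerate setting for a square system that admits no such bound. One extra output removes this restriction, and with fewer outputs than unknown inputs no stable observer exists in any nondegenerate setting.

These are existence results, and they do not give an efficient way to compute the optimal intervals or the norm in Theorem 4. We leave open whether a one-step criterion exists for positive lag, and how far Assumption 2 can be weakened.
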